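# A Square Law for Online Beam Training When the Best Beam Pair Is Never Revealed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online beam training probes $B$ out of $K$ beam pairs and succeeds when the strongest pair of the whole codebook is among them. The learner is never told whether it succeeded. We determine what can be guaranteed under this limitation, with no assumption on the channel. If the best fixed subset succeeds with frequency $v$, an efficient algorithm that sees only the index of the strongest trained pair succeeds with frequency at least $v^2-O(\Lambda^{-2})$, where $\Lambda=\min\{B,\log(T/K)\}$ and $T$ is the horizon. For large codebooks and horizons, both the square and the order of the remainder are optimal, even on IID channels with all trained strengths observed. Against a subset of $m\le B$ pairs, we find the full limiting curve and show that the optimal ratio of misalignment probabilities is $2/(1+\sqrt{1-m/B})$. In particular, never seeing the best pair costs a factor of two at equal budgets.

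## I. Introduction

A base station can shorten millimeter wave beam alignment by training only the beam pairs most likely to be optimal at the user's position. When exhaustive past measurements are available, the best subset consists of the pairs that were most often the strongest [2]. Va, Shimizu, Bansal, and Heath [1] proposed learning this subset online as a multiple-play bandit.

The online problem has an unobserved reward. A pair should be rewarded when it is the best in the codebook, but training shows only which pair is the best in the subset. The algorithms of [1] use the second signal, while their regret theorems assume the first. Whether the practical signal recovers the true probabilities, under suitable assumptions, is left open there. This paper finds the best guarantee that the practical signal can support without any such assumption.

The contributions are the following.

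- We give an algorithm whose alignment rate is at least the square of the best subset's rate, up to a vanishing remainder, on every channel sequence. It uses only the index of the winner. The same run attains the optimal curve against every smaller subset size.
- We prove a matching converse for IID channels, unlimited time, and learners that observe all trained strengths. The converse persists over polynomial horizons when the number of paths is bounded.
- We show that the minimax remainder in the square law has order exactly $\Lambda^{-2}$.
- We give two simpler algorithms with explicit constants and $\tilde O(\sqrt T)$ learning cost. One uses the practical signal of [1] unchanged. The other attains the factor of two when a small part of the budget is held in reserve.

Several lines of work are related. Offline subset selection has finite-sample guarantees [3], but these use the full-codebook optimum for each calibration sample. Bandits with winner or maximum feedback [4], [5] have utilities determined by the played arms, although these utilities can already be unidentifiable [5]. The utility here depends on the arms that were not played.

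The closest results come from choice theory. The most frequent top choice cannot be determined from comparisons on proper subsets [6]. Subsets of size $\Theta(\sqrt K)$ are necessary and sufficient to approximate all choice probabilities to a small constant error [7]. Our results concern what remains achievable far below this threshold. Stable lotteries [8], [9] give a random $B$-subset that any fixed pair beats with probability at most $1/(B+1)$. By a union bound, such a subset loses at most $m/(B+1)$ to the best $m$-subset, which says almost nothing when $m=B$.

We borrow several tools. The update is log-barrier mirror descent [10], and our use of state-dependent comparison directions is related to proximal regret [11]. Signed extrapolation from a subsample goes back to Good and Toulmin [12] and is central to population recovery [13]. The converse uses the dual polynomial for OR [14], [15], interpreted as a pair of locally indistinguishable distributions [16]. Approximate-degree methods also underlie [7].

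Section II gives the model. Section III presents the algorithms and their guarantees, and Section IV the converses. Section V evaluates the bounds, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Training and feedback

Fix a location bin with beam pairs $1,\dots,K$. At time $t$, pair $i$ has strength $\gamma_{t,i}\ge0$. Ties are broken by a fixed rule. We write $j\succ_t i$ if $j$ is stronger than $i$, and $i_t^\star$ for the strongest pair. The sequence $\gamma_1,\dots,\gamma_T$ is arbitrary and fixed in advance. With orthonormal transmit and receive codebooks, any strength vector is produced by a channel with one path per nonzero entry.

The learner trains a set $\mathcal S_t$ with $|\mathcal S_t|\le B\le K$, and this limit holds in every round. The *winner* is the strongest pair in $\mathcal S_t$. Unless stated otherwise, our algorithms observe only its index. Our converses allow the learner to observe $\gamma_{t,i}$ for all $i\in\mathcal S_t$.

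We assume $T>K$ and write
$$\Gamma=K\log(eT/K),\qquad \Lambda=\min\{B,\log(T/K)\}.$$

### B. Alignment rate and benchmark

The alignment rates of the learner and of the best fixed $m$-subset are
$$A=\frac1T\sum_{t=1}^T\mathbb P[i_t^\star\in\mathcal S_t],\qquad v_m=\max_{|\mathcal S|=m}\frac1T\sum_{t=1}^T\mathbf 1\{i_t^\star\in\mathcal S\}.$$
Thus $1-A$ is the time-averaged misalignment probability. For IID channels, let $P_{\rm opt}(\mathcal S)=\mathbb P[i_t^\star\in\mathcal S]$ and $P_m^\star=\max_{|\mathcal S|=m}P_{\rm opt}(\mathcal S)$.

For $\lambda\in(0,1]$, let $\tau_\lambda=1/(1+\sqrt{1-\lambda})\in[\tfrac12,1]$. It satisfies $2\tau_\lambda-\lambda\tau_\lambda^2=1$. The limiting curve is
$$F_\lambda(v)=\max_{0\le\tau\le\tau_\lambda}(2\tau v-\lambda\tau^2)=\begin{cases}v^2/\lambda,&v\le\lambda\tau_\lambda,\\ 1-2\tau_\lambda(1-v),&v\ge\lambda\tau_\lambda.\end{cases}\tag{1}$$
In particular, $F_1(v)=v^2$. The function $F_\lambda$ is convex and nondecreasing, and $\mathbb E v_m\ge P_m^\star$. By Jensen's inequality, the guarantees (5), (6), and those of Theorem 2 below also hold on IID channels with $P_m^\star$ in place of $v_m$.

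## III. Online Beam Pair Selection

### A. Design idea

The following calculation motivates the algorithm. Suppose we knew a probability vector $u$ with $u_i\ge P_{\rm opt}(i)$ on the unknown optimal subset $\mathcal S^\star$. Choose inclusion probabilities $x_i\le1$ with total $B$ to maximize $\sum_i u_i\log x_i$. First-order optimality gives $\sum_{i\in\mathcal S^\star}u_i/x_i\le1$. The Cauchy–Schwarz inequality then gives
$$(P_B^\star)^2\le\sum_{i\in\mathcal S^\star}P_{\rm opt}(i)x_i\;\sum_{i\in\mathcal S^\star}\frac{P_{\rm opt}(i)}{x_i}\le\sum_iP_{\rm opt}(i)x_i .$$
As a substitute for $u$, we use the winner distribution of a virtual training set larger than the budget. This distribution can be estimated within the budget if the observed winner is sometimes rewarded and sometimes penalized.

### B. The selection algorithm

**Algorithm 1.** The parameters are a positive integer $b\le B$, a number $V\ge1$, and a *credit rule*. Set $\eta=\sqrt{\Gamma/(2VT)}$ and $x_{1,i}=b/K$. At time $t$:

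1. The credit rule draws $\mathcal S_t$ using $x_t$ and converts the feedback into credits $r_t\in\mathbb R^K$.
2. Update
$$\frac1{x_{t+1,i}}=\max\Big\{1,\ \frac{1-\eta r_{t,i}}{x_{t,i}}+\mu_t\Big\},\tag{2}$$
where $\mu_t\ge0$ is the smallest value for which $\sum_ix_{t+1,i}\le b$.

An update needs only a scalar search for $\mu_t$, with $O(K)$ work per evaluation.

To draw at most $B$ pairs with marginals $x_t$, we use *systematic sampling*. Place half-open intervals of lengths $x_{t,i}$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$.

Let $\mathbb E_t$ denote expectation given the past. Each of our rules satisfies
$$\eta r_{t,i}\le\tfrac12,\qquad \mathbb E_t\|r_t\|_2^2\le V,\qquad |\mathbb E_tr_{t,i}-u_{t,i}|\le\zeta x_{t,i}\tag{3}$$
for some bias level $\zeta$ and some $u_t\ge0$ with $\sum_iu_{t,i}\le1$, determined by $x_t$ and $\gamma_t$. For $k\ge2$ and $\delta\in[0,1]$, call the vectors $u_t$ *$(k,\delta)$-accurate* if, in addition,
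$$u_{t,i_t^\star}\ge(1-\delta)\min\{1,kx_{t,i_t^\star}\}.$$
This says that the best pair is credited almost as if its inclusion probability were $k$ times larger.

### C. Credit rules

*Plain rule.* Take $b=B$ and $V=1$. Use systematic sampling, and give credit one to the winner and zero to all other pairs. This is the practical signal of [1].

*Alternating rule.* Take $b<B$ and $V=4b$. Include each pair independently with probability $x_{t,i}$. With $g_i=\min\{2,1/x_{t,i}\}$, give each included pair the credit
$$r_{t,i}=g_i\prod_{j\in\mathcal S_t,\ j\succ_t i}(1-g_j).$$
Other pairs get zero. This rule uses the order of the trained pairs.

*Signed winner rule.* Take $b=B$. Fix $\epsilon\in(0,1)$ and a polynomial $G(y)=\sum_{l=1}^dp_ly^l$. Put $M=\sum_l|p_l|$ and $h=1/(8d)$. With probability $1-\epsilon$, use systematic sampling and give no credit. Otherwise:

1. Draw $l$ with probability $|p_l|/M$, and independently draw the intensities $\omega_j$ specified in Lemma 1.
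2. Include each pair $j$ independently with probability $1-e^{-lh\omega_j}$.
3. Give the winner, if there is one, the credit $\operatorname{sign}(p_l)M/\epsilon$.

In the last two rules, a draw with more than $B$ pairs is discarded. Nothing is then trained, and $r_t=0$.

If no draw were discarded, the signed winner rule would have mean credit
$$u_{t,i}=\mathbb E_t\big[G(e^{-hs_i})-G(e^{-h(s_i+\omega_i)})\big],\qquad s_i=\sum_{j\succ_t i}\omega_j.\tag{4}$$

**Lemma 1.** *Let $d$ be a positive multiple of 10. In each case below, there is an explicit $G$ with $M\le8^d$ for which (4) is nonnegative and sums to at most one.*

*(a) Smooth version: $\omega_j=x_{t,j}$. One polynomial makes (4) $(k,\delta_k)$-accurate for all real $k\ge2$, with $\delta_k\le C_0k^2/d^2$ for an absolute constant $C_0$.*

*(b) Lattice version: fix $k\ge2$, and independently let $\omega_j=1/k$ with probability $\min\{1,kx_{t,j}\}$ and $\omega_j=0$ otherwise. Then (4) is $(k,\delta)$-accurate with $\delta\le2e^{-d/(32k)}$.*

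### D. Performance analysis

For the signed winner rule, set $d=10\lfloor\Lambda/200\rfloor$, $\epsilon=(K/T)^{1/4}$, and $V=64^d/\epsilon$. When $\Lambda$ is below an absolute constant, the next theorem is vacuous and any selection may be used.

**Theorem 1.** *There are absolute constants $c,C>0$ such that Algorithm 1 with the signed winner rule satisfies the following on every channel sequence, simultaneously for all $1\le m\le B$.*

*(a) With the smooth version,*
$$A\ge F_{m/B}(v_m)-C/\Lambda^2.\tag{5}$$
*In particular, $A\ge v_B^2-C/\Lambda^2$.*

*(b) With the lattice version and $k\ge4$,*
$$1-A\le\frac{2}{1+\sqrt{1-m/B}}\,(1-v_m)+Ce^{-c\Lambda/k}.\tag{6}$$
*Moreover, $A\ge F_{m/B}(v_m)-Ce^{-c\Lambda/k}$ whenever $v_m\ge2m/(kB)$.*

The codebook size enters only through $T/K$, so the budget need not grow with $K$. For $k=4$, the remainder in (6) is at most a power of $K/T$ plus a term exponentially small in $B$, up to a constant factor.

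The other two rules give faster rates and explicit constants.

**Theorem 2.** *Let $T\ge16\Gamma$. The following hold on every channel sequence.*

*(a) With the plain rule, for all $m<B$,*
$$1-A\le\frac B{B-m}\Big(1-v_m+4\sqrt{\Gamma/T}\Big).$$

*(b) With the alternating rule,*
$$1-A\le2(1-v_b)+8\sqrt{b\Gamma/T}+7b\,e^{-(B-b)^2/(2B)}.$$

Part (a) justifies the practical signal when the budget exceeds the benchmark size, but its bound diverges as $m$ approaches $B$. Negative credits remove this divergence. In part (b), a reserve of $B-b\ge\sqrt{2B\log(BT)}$ pairs makes the last term at most $7/T$.

## IV. Limits of Online Selection

The first converse shows that the curve (1) cannot be raised at any point.

**Theorem 3.** *Let $K\ge8B^2$, $1\le m\le B$, and $v\in[0,1]$. There is a finite family of IID channel laws, each with*
$$P_m^\star\ge v-2/B-16B^2/K,$$
*such that for every algorithm and every $T$, some law in the family gives*
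$$A\le F_{m/B}(v)+2B/K.$$
*Furthermore, for each $\varepsilon>0$ and integer $a\ge1$, there are $L$ and $K_0$ with the following property. If also $K\ge K_0$ and $T\le K^a$, both bounds hold up to an additive $\varepsilon$ for laws with at most $L$ nonzero strengths per realization.*

Theorems 1 and 3 match as $B$, $K/B^2$, and $T/K$ grow. The ratio in (6) is optimal in this limit. For $\lambda=m/B<1$, it equals $(1-F_\lambda(v))/(1-v)$ on the linear part of (1). For $\lambda=1$, it is the limit of this quotient as $v\to1$.

In particular, the logarithmic regret proved in [1] for the ideal signal is unattainable from actual measurements without further channel assumptions.

The second converse shows that the remainder in (5) is necessary.

**Theorem 4.** *Let $K\ge2B$ and $d=\min\{B,\lceil2\log_2T\rceil\}$. For every algorithm, there is an IID channel law with*
$$P_B^\star\ge\frac1{324d}\qquad\text{and}\qquad A\le\frac BK+\frac1T.$$
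*Consequently, there is an absolute constant $C_1$ such that, for $K\ge C_1B^3$ and $T\ge K^2$,*
$$\inf_{\rm algorithms}\ \sup_{\rm IID\ laws}\big[(P_B^\star)^2-A\big]=\Theta(\Lambda^{-2}).$$

## V. Numerical Examples

This section evaluates the formulas and does not report simulations. The table compares the optimal misalignment ratio with the bound for the plain rule.

| $m/B$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| Optimal ratio | 1.07 | 1.17 | 1.33 | 1.52 | 2 |
| Theorem 2(a) | 1.33 | 2 | 4 | 10 | no bound |

The converse is already substantial at the problem size of [1], namely $K=271^2$ and $B=30$. In Appendix E, take $\chi=0$, $n=60$, $|H|=30$, and $q=81$. Every resulting law has $P_B^\star\ge0.475$, yet every algorithm has $A<0.251$ on one of them. These are worst-case laws, so they do not conflict with the good ray-tracing results in [1].

The constants in Theorem 1 have not been optimized and give no useful bound at $B=30$. Theorem 2(a) is informative at that budget for long horizons.

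## VI. Conclusions

Without channel assumptions, online beam training can guarantee the square of the optimal alignment rate, and for large codebooks it can guarantee no more. The winner's index suffices to reach this limit, so reporting the measured strengths does not improve it. It remains open whether the factor of two can be attained with $\sqrt T$ learning cost and no reserved budget, apart from a per-round error exponentially small in $B$.

## Appendix A: Two Lemmas on Algorithm 1

Call $D=(D_1,\dots,D_K)$ *admissible* if:

- each $D_i:[0,1]\to\mathbb R$ is nonincreasing and 1-Lipschitz, with $D_i(0)\ge0\ge D_i(1)$;
- $\sum_iD_i(0)\le b$;
- $\sum_iD_i(x_i)\le0$ whenever $x\in[0,1]^K$ and $\sum_ix_i=b$.

**Lemma 2.** *If $T\ge16\Gamma$ and (3) holds, then every admissible $D$ satisfies*
$$\frac1T\,\mathbb E\sum_{t,i}\frac{u_{t,i}}{x_{t,i}}D_i(x_{t,i})\le R:=4\sqrt{V\Gamma/T}+3b\zeta.$$

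*Proof.* By (2),
$$\frac{\eta r_{t,i}}{x_{t,i}}=\frac1{x_{t,i}}-\frac1{x_{t+1,i}}+\mu_t+\xi_{t,i},$$
where $\xi_{t,i}\ge0$ vanishes unless $x_{t+1,i}=1$, and $\mu_t$ vanishes unless $\sum_ix_{t+1,i}=b$. Hence
$$\eta\sum_i\frac{r_{t,i}}{x_{t,i}}w_i\le\sum_i\Big(\frac1{x_{t,i}}-\frac1{x_{t+1,i}}\Big)w_i\tag{7}$$
for every $w$ such that $w_i\le0$ when $x_{t+1,i}=1$, and $\sum_iw_i\le0$ when $\sum_ix_{t+1,i}=b$.

First take $w=x_t-x_{t+1}$ and put $y_i=x_{t+1,i}/x_{t,i}$. Then (7) becomes
$$\sum_i(y_i-1)^2/y_i\le\eta\sum_ir_{t,i}(y_i-1).$$
By (2) and (3), $y_i\le2$. Therefore $\|y-\mathbf 1\|_2\le2\eta\|r_t\|_2$, and
$$\sum_i\frac{|r_{t,i}|}{x_{t,i}}|x_{t+1,i}-x_{t,i}|\le2\eta\|r_t\|_2^2.\tag{8}$$

Next let $\beta=K/T$, $x_0=b/K$, and $\tilde D_i(y)=(1-\beta)D_i(y)+\beta(x_0-y)$. This is a convex combination of admissible families, so it is admissible. Apply (7) with $w_i=\tilde D_i(x_{t+1,i})$. Since $\tilde D_i$ is nonincreasing, the $i$-th term on the right is at most the oriented integral
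$$\int_{x_{t,i}}^{x_{t+1,i}}\tilde D_i(y)y^{-2}\,dy.$$
These integrals telescope over $t$.

If $x_{T+1,i}\ge x_0$, their sum is at most $\tilde D_i(0)/x_0$. Otherwise, the inequality $-\tilde D_i(y)\le y-\beta x_0$ bounds it by $\int_{\beta x_0}^{x_0}dy/y=\log(1/\beta)$. The total over $i$ is thus at most $K+K\log(1/\beta)=\Gamma$. With (8) and the Lipschitz property,
$$\sum_{t,i}\frac{r_{t,i}}{x_{t,i}}\tilde D_i(x_{t,i})\le\frac\Gamma\eta+2\eta\sum_t\|r_t\|_2^2 .$$

Now take expectations. We have
$$\sum_i|\tilde D_i(x_{t,i})|\le\sum_i\big(\tilde D_i(0)+x_{t,i}\big)\le2b,$$
so replacing $r_t$ by $u_t$ costs at most $2b\zeta$ per round. Also, $\sum_iu_{t,i}(x_0-x_{t,i})/x_{t,i}\ge-1$. The quantity in the lemma is therefore at most
$$\frac{2\sqrt{2V\Gamma/T}+2b\zeta+\beta}{1-\beta}.$$
Since $\beta\le\Gamma/T\le1/16$ and $V\ge1$, this is at most $R$. ∎

**Lemma 3.** *Suppose also that the $u_t$ are $(k,\delta)$-accurate. For $m\le b$, $\lambda=m/b$, and $2/k\le\tau\le\tau_\lambda$,*
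$$\frac1T\,\mathbb E\sum_tx_{t,i_t^\star}\ge2\tau(1-\delta)v_m-\lambda\tau^2-R.$$

*Proof.* Let $\mathcal S^\star$ attain $v_m$, and put $\kappa=\lambda\tau^2$. Then $\kappa\le\tau^2\le1$, and $2\tau\le1+\kappa$ because $\tau\le\tau_\lambda$. Define
$$D_i(y)=\begin{cases}\min\{\tau^2-\kappa y,\ 1-y\},&i\in\mathcal S^\star,\\-\kappa y,&i\notin\mathcal S^\star.\end{cases}$$
If $\sum_ix_i=b$, then $\sum_iD_i(x_i)\le m\tau^2-\kappa b=0$. The other admissibility conditions are immediate.

Put $\phi(y)=\min\{\tau^2/y,\ \kappa+(1-y)/y\}\ge0$. Since $\sum_iu_{t,i}\le1$,
$$\sum_i\frac{u_{t,i}}{x_{t,i}}D_i(x_{t,i})\ge-\kappa+\sum_{i\in\mathcal S^\star}u_{t,i}\,\phi(x_{t,i}).\tag{9}$$

We claim that $\min\{1,ky\}\phi(y)\ge2\tau-y$ on $(0,1]$. For $y\ge1/k$, this follows from $\tau^2/y\ge2\tau-y$ and $\kappa+(1-y)/y\ge\kappa+1-y\ge2\tau-y$. For $y<1/k$,
$$ky\,\phi(y)\ge\min\{k\tau^2,\ k-1+\kappa\}\ge2\tau.$$

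Keep only the term $i=i_t^\star$ in (9), if it is present. By accuracy and the claim, the right side of (9) is at least
$$-\kappa+2\tau(1-\delta)\mathbf 1\{i_t^\star\in\mathcal S^\star\}-x_{t,i_t^\star}.$$
Average over $t$ and apply Lemma 2. ∎

## Appendix B: Proof of Lemma 1

*(a)* We use a power of the Fejér kernel, as in Jackson's approximation theorem. Let $n=d/5$, and let $Q$ be the polynomial of degree $n-1$ defined by
$$Q(\sin^2\varphi)=\frac{\sin^2(n\varphi)}{\sin^2\varphi}.$$
On $(0,1]$ we have $0\le Q(w)\le\min\{n^2,1/w\}$. If $w\le n^{-2}$, we may take $0\le\varphi\le\pi/(2n)$, which gives $Q(w)\ge4n^2/\pi^2\ge n^2/4$. Consequently,
$$\int_0^1wQ(w)^5dw\ge2^{-11}n^6,\qquad\int_0^1w^3Q(w)^5dw\le2n^2.$$

Let $U$ have density $wQ(w)^5/Z$ on $[0,1]$, where $Z$ is the first integral. Then $\mathbb EU^2\le2^{12}n^{-4}$. Define
$$\Psi(w)=\mathbb E\min\{1,w/U\}=\frac1Z\Big(\int_0^wzQ(z)^5dz+w\int_w^1Q(z)^5dz\Big).$$
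This is a polynomial of degree at most $d$. It is concave and nondecreasing on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=1$.

Take $G(y)=1-\Psi(1-y)$, which increases from $G(0)=0$ to $G(1)=1$. The terms of (4) are nonnegative and telescope along the ranking, so their sum is at most one.

The best pair receives $\Psi(1-e^{-hx})$, where $x=x_{t,i_t^\star}$. This function of $x$ is concave, nondecreasing, and zero at zero. It is therefore at least $\Psi(w_k)\min\{1,kx\}$, where $w_k=1-e^{-h/k}\ge1/(16dk)$. Thus we may take
$$\delta_k=1-\Psi(w_k)\le\mathbb P[U>w_k]\le\mathbb EU^2/w_k^2\le C_0k^2/d^2.$$

To bound $M$, expand $G$ in the shifted Chebyshev polynomials $T_j(2y-1)$. Since $|G|\le1$ on $[0,1]$, each expansion coefficient has modulus at most 2. The monomial coefficients of $T_j(2y-1)$ alternate in sign, so their absolute sum is $|T_j(-3)|\le6^j$. Hence $M\le2\sum_{j=1}^d6^j\le8^d$.

*(b)* We use a finite Blaschke product. Let $n=d/2$, $\sigma=h/k=1/(16nk)$, and $a_l=e^{-l\sigma}$. Put
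$$\Phi(w)=1-\prod_{l=1}^na_l\frac{a_l-w}{1-a_lw},\qquad\Pi=\prod_{l=1}^na_l^2\le e^{-d/(32k)}.$$
The function $\Phi$ vanishes at infinity and has simple poles. Thus $\Phi(w)=\sum_l\alpha_l/(1-a_lw)$, with
$$\alpha_l=(1-a_l^2)\prod_{j\ne l}\frac{a_j(1-a_ja_l)}{a_j-a_l}.$$
Its Taylor coefficients are $f(s)=\sum_l\alpha_la_l^s$, and $f(0)=1-\Pi$. On the unit circle, $|1-\Phi|^2=\Pi$. Parseval's identity gives $\Pi^2+\sum_{s\ge1}f(s)^2=\Pi$, so $\sum_{s\ge0}f(s)^2=1-\Pi$.

Define
$$G(y)=\sum_{l,j=1}^n\frac{\alpha_l\alpha_j}{1-a_la_j}\,y^{l+j}.$$
Then $G(e^{-\sigma s})-G(e^{-\sigma(s+1)})=f(s)^2$. Given the intensities, the pairs with $\omega_i>0$ contribute $f(0)^2,f(1)^2,\dots$ to (4), in order of strength. The other pairs contribute zero. This proves nonnegativity, the bound on the sum, and accuracy with $\delta=1-(1-\Pi)^2\le2\Pi$.

Finally, $1-a_ja_l\le(j+l)\sigma$ and $|a_j-a_l|\ge|j-l|\sigma e^{-1/16}$. Hence
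$$|\alpha_l|\le\sigma e^{n/16}\,l\binom{n+l}l\binom nl.$$
Using $\binom{n+l}l\le2^{n+l}$ gives $\sum_l|\alpha_l|\le\sigma ne^{n/16}6^n$. Since $1-a_la_j\ge\sigma$,
$$M\le\sigma n^2(36e^{1/8})^n\le n\,41^n\le8^d.\qquad∎$$

## Appendix C: Proof of Theorem 1

By enlarging $C$, we may assume that $\Lambda$ exceeds a sufficiently large absolute constant. Then $T\ge16\Gamma$, $d\ge\Lambda/40$, and $M\le8^d\le e^{\Lambda/8}$.

We first verify (3). At most one credit is nonzero, so $\mathbb E_t\|r_t\|_2^2\le M^2/\epsilon\le V$. Also, $\eta|r_{t,i}|\le\sqrt{\Gamma/(2\epsilon T)}\le1/2$.

Given $l$, the inclusions are independent, and pair $j$ is included with probability at most $lh\,\mathbb E_t\omega_j\le x_{t,j}/8$. Discarding changes the credit of $i$ only if $i$ and at least $B$ other pairs are included. A union bound over $B$-subsets bounds the probability of this event by
$$x_{t,i}\frac{(B/8)^B}{B!}\le x_{t,i}(e/8)^B\le x_{t,i}e^{-B}.$$
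Thus (3) holds with $\zeta=Me^{-B}$, and
$$R+\epsilon\le4e^{\Lambda/8}(K/T)^{3/8}\sqrt{\log(eT/K)}+3Be^{-7B/8}+(K/T)^{1/4}=O(e^{-\Lambda/8}).$$

The systematic rounds give $A\ge T^{-1}\mathbb E\sum_tx_{t,i_t^\star}-\epsilon$. With $\lambda=m/B$, Lemma 3 yields
$$A\ge2\tau v_m-\lambda\tau^2-2\tau v_m\delta-O(e^{-\Lambda/8}),\qquad 2/k\le\tau\le\tau_\lambda.\tag{10}$$

For (a), choose $\tau=\min\{v_m/\lambda,\tau_\lambda\}>0$, which attains the maximum in (1), and choose $k=2/\tau$. The smooth version does not depend on this choice. Since $v_m\le2\tau$, Lemma 1(a) gives $2\tau v_m\delta_k\le16C_0/d^2$. This proves (5).

For (b), Lemma 1(b) bounds the last two terms of (10) by $Ce^{-c\Lambda/k}$. The choice $\tau=\tau_\lambda\ge1/2\ge2/k$ gives (6). If $v_m\ge2\lambda/k$, the maximizer in (1) is also allowed in (10), which gives the last claim. ∎

## Appendix D: Proof of Theorem 2

*(a)* Let $u_t$ be the distribution of the winner. Then (3) holds with $\zeta=0$, and $u_{t,i_t^\star}=x_{t,i_t^\star}$.

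Let $\lambda=m/B$, and let $\mathcal S^\star$ attain $v_m$. Take $D_i(y)=1-y$ on $\mathcal S^\star$ and $D_i(y)=-\lambda y$ elsewhere. This family is admissible because $\sum_iD_i(x_i)\le m-\lambda\sum_ix_i$. As in (9),
$$\sum_i\frac{u_{t,i}}{x_{t,i}}D_i(x_{t,i})\ge-\lambda+\mathbf 1\{i_t^\star\in\mathcal S^\star\}-(1-\lambda)x_{t,i_t^\star}.$$
Lemma 2 gives $v_m-\lambda-(1-\lambda)A\le4\sqrt{\Gamma/T}$. Rearranging proves the claim.

*(b)* Put $z_i=\min\{1,2x_{t,i}\}$. By independence, the mean credit without discarding is
$$u_{t,i}=z_i\prod_{j\succ_t i}(1-z_j).$$
These numbers are nonnegative, sum to at most one, and are $(2,0)$-accurate. Since $|r_{t,i}|\le2\cdot\mathbf 1\{i\in\mathcal S_t\}$, the first two conditions in (3) hold.

By the Chernoff bound, the probability that at least $B$ pairs other than $i$ are included is at most
$$e^{B-b}(b/B)^B\le p:=e^{-(B-b)^2/(2B)}.$$
Hence we may take $\zeta=2p$, and $A\ge T^{-1}\mathbb E\sum_tx_{t,i_t^\star}-p$. Lemma 3 with $m=b$ and $\tau=1$ gives
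$$A\ge2v_b-1-8\sqrt{b\Gamma/T}-(6b+1)p.\qquad∎$$

## Appendix E: Proof of Theorem 3

The next lemma is the construction of [14], [15]. We include its proof to fix the constants.

**Lemma 4.** *For integers $d\ge1$ and $q\ge2$, there are distributions $\nu_0,\nu_1$ on $\{0,1\}\cup\{qj^2:1\le j\le d\}$ with equal moments up to order $d$, such that*
$$\nu_1(0)=0,\qquad\nu_0(0)\ge1-\frac4{q-1},\qquad\nu_i(qj^2)\le\frac{2e^{-j^2/(2d)}}{(q-1)j^2}\quad(i=0,1).$$

*Proof.* Give each of the $d+2$ nodes the weight $w(s)=\prod_{s'\ne s}(s'-s)^{-1}$. Up to a common sign these are divided-difference weights, so they annihilate polynomials of degree at most $d$. We have $w(0)>0>w(1)$. Direct multiplication gives
$$\frac{|w(qj^2)|}{w(0)}=\frac2{qj^2-1}\prod_{i=1}^j\Big(1-\frac j{d+i}\Big)\le\frac{2e^{-j^2/(2d)}}{(q-1)j^2}.$$
The positive and negative parts of $w$ have the same mass, which is at least $w(0)$. Normalize them to obtain $\nu_0$ and $\nu_1$. Summing the displayed bound over $j$ gives the bound on $\nu_0(0)$. ∎

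We also need a comparison bound. Let $Z,Z'$ be random subsets of a set with at most $B$ elements. Suppose that $\mathbb P[I\subseteq Z]$ and $\mathbb P[I\subseteq Z']$ agree for $|I|\le d$, and that both are at most $\theta^{|I|}$ for all $I$. Inclusion–exclusion gives
$$\mathbb P[Z=E]=\sum_{I\supseteq E}(-1)^{|I\setminus E|}\,\mathbb P[I\subseteq Z].$$
Summing the absolute differences over $E$ yields
$$\operatorname{TV}(Z,Z')\le\sum_{j=d+1}^B\frac{(2B\theta)^j}{j!}.\tag{11}$$
The sum is zero if $d\ge B$.

If two IID laws give observations within total variation $\Delta$ on every feasible set, then the histories of any adaptive learner are within $T\Delta$. This follows by coupling one round at a time.

*Construction.* If $v\le2/B$, use IID uniform strengths, for which $A\le B/K$. For the sparse claim, give positive strength to a single uniformly chosen pair instead.

Now assume $v>2/B$. Put $\lambda=m/B$, $\bar v=\min\{v,\lambda\tau_\lambda\}$, and $n=\lceil m/\bar v\rceil$. Then $B\le n\le B^2$. Choose $\chi\in[0,1]$ with $v=\chi+(1-\chi)\bar v$. By (1),
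$$F_\lambda(v)=\chi+(1-\chi)\bar v^2/\lambda.$$

Divide the codebook into one anchor, $n$ candidates, and $N=K-n-1\ge K/2$ decoys. Use Lemma 4 with $d=B$ and $q=\lfloor N/B^2\rfloor$, so that $q-1\ge K/(4B^2)$. For a set $H$ of candidates, define the law $\mathbb P_H$ as follows.

1. With probability $\chi$, the anchor has strength one and all other strengths are zero.
2. Otherwise, give strength one to a uniformly chosen candidate $J$. Draw $s$ from $\nu_0$ if $J\in H$, and from $\nu_1$ if not. Give independent uniform $[2,3]$ strengths to a uniformly chosen set $Z$ of $s$ decoys. All other strengths are zero.

The family consists of the laws with $|H|=m-1$.

*Benchmark.* We have $(m-1)/n\ge\bar v-2/B$. The set formed by $H$ and the anchor shows that
$$P_m^\star\ge\chi+(1-\chi)\frac{m-1}n\nu_0(0)\ge v-\frac2B-\frac4{q-1}.$$
The last term is at most $16B^2/K$.

*Learner.* For a fixed set $I$ of decoys, $\mathbb P[I\subseteq Z\mid s]$ is a polynomial in $s$ of degree $|I|$, bounded by $(s/N)^{|I|}$. Condition on $J$ and apply (11). The observations on any feasible set have the same law for every $H$. Hence the law of $\mathcal S_t$ does not depend on $H$.

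The current channel is independent of $\mathcal S_t$. Averaged over $H$, the probability of being optimal is $\chi$ for the anchor, at most $(1-\chi)|H|/n^2$ for each candidate, and at most $1/N$ for each decoy. The average of $A$ over the family is therefore at most
$$\chi+(1-\chi)\frac{B|H|}{n^2}+\frac BN\le F_\lambda(v)+\frac{2B}K.$$
Some law in the family satisfies this bound.

*Sparse channels.* Use instead $q=\lceil4/\varepsilon\rceil+1$, $d=2a$, and $L=qd^2+1$. The benchmark is then at least $v-2/B-\varepsilon$.

Apply (11) with $\theta=L/N$, noting that $2B\theta\le2L/\sqrt K$. For large $K$, each observation under $\mathbb P_H$ is within $(2L/\sqrt K)^{2a+1}$ of its law under $\mathbb P_\emptyset$. Over $T\le K^a$ rounds, the distance is at most $(2L)^{2a+1}/\sqrt K$. This is at most $\varepsilon$ for $K\ge K_0$. Replacing the law of $\mathcal S_t$ by its law under $\mathbb P_\emptyset$ therefore changes the preceding average by at most $\varepsilon$. ∎

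## Appendix F: Proof of Theorem 4

Use Lemma 4 with $q=9$, so that $\nu_0(0)\ge1/2$. Put $\theta_0=1/(108Bd)$. Every node $s$ satisfies $s\theta_0\le d/(12B)\le1/12$. For nodes $s\ge1$, define
$$\psi(s)=Bs\theta_0(1-s\theta_0)^{B-1}\ge\frac{e^{-s/(54d)}}{108d},\qquad\frac1\rho=\sum_{s\ge1}\frac{\nu_1(s)}{\psi(s)}.$$
By Lemma 4,
$$\frac1\rho\le108d\Big(e^{1/54}+\sum_{j\ge1}\frac{e^{j^2/(6d)-j^2/(2d)}}{4j^2}\Big)\le162d.$$

Define a reference law as follows. Draw $s$ with probability $\rho\nu_1(s)/\psi(s)$, and activate each pair independently with probability $s\theta_0$. Strengths are then independent, uniform on $[1,2]$ for active pairs and on $[0,1]$ for inactive pairs.

For a $B$-subset $H$, let $E_H$ be the event that exactly one pair of $H$ is active. Its probability given $s$ is $\psi(s)$, so its overall probability is $\rho$. Given $E_H$ and the identity of the active pair, $s$ has law $\nu_1$.

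Obtain $\mathbb P_H$ from the reference law by one change. On $E_H$, draw a fresh $s'\sim\nu_0$ and redraw all activations outside $H$ with probability $s'\theta_0$. When $s'=0$, the best pair lies in $H$. Hence
$$P_B^\star\ge\rho/2\ge1/(324d).$$

Apply (11) on $E_H$ to the trained pairs outside $H$, with $\theta=d/(12B)$. Each observation under $\mathbb P_H$ differs in total variation from the reference law by at most
$$\sum_{j=d+1}^B\frac{(d/6)^j}{j!}.$$
This is zero if $d=B$. Otherwise, it is at most $\sum_{j>d}(e/6)^j\le2^{-d}\le T^{-2}$. The law of $\mathcal S_t$ is therefore within $1/T$ of a law that does not depend on $H$.

By symmetry, each pair is optimal with probability $1/K$ on average over $H$. Thus some $H$ gives $A\le B/K+1/T$.

Finally, let $T\ge K^2$ and $K\ge C_1B^3$. Then $d=O(\Lambda)$ and $B/K+1/T\le2/(C_1\Lambda^2)$. For large $C_1$, this gives $(P_B^\star)^2-A=\Omega(\Lambda^{-2})$. The matching upper bound follows from Theorem 1(a) and Jensen's inequality. ∎
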